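# Variance-Adaptive Quantum Exploration in Game Trees of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, You, Li and Childs showed that the best of $n$ Bernoulli arms can be identified with $\tilde O\big(\sqrt{\sum_i\Delta_i^{-2}}\big)$ quantum queries. We strengthen this theorem in two ways. Each arm may be a minimax tree of any shape and depth, with $[0,1]$-valued rewards at its leaves. The number of queries falls to $\tilde O\big(\sqrt{\sum_\ell(\sigma_\ell^2+\Delta_\ell)/\Delta_\ell^2}\big)$, where $\sigma_\ell^2$ and $\Delta_\ell$ are the unknown variance and gap of leaf $\ell$. The hidden factor is polylogarithmic regardless of the depth. Our main tool is a dual adversary solution for AND-OR formulas whose weights depend on the input. We prove a matching lower bound, up to polylogarithmic factors, for every tree and every profile of gaps and variances.

## 1 Introduction

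In best-arm identification, a learner uses noisy evaluations to find the best of several options. Wang, You, Li and Childs (2021) proved that coherent access to Bernoulli arms gives a quadratic speedup for this task. One of their examples is choosing a move in a game by random playouts, without expanding the game tree.

Once the tree is expanded, the value of a move is a nested maximum and minimum of unknown means. Formula evaluation gives a quantum speedup over the tree, and variable-time search gives a speedup that adapts to the gaps. Combining them is difficult. Formula evaluation needs the costs of the leaves in advance, whereas nested variable-time searches lose a factor at every level. We obtain both speedups at once, with a polylogarithmic loss in total.

**Problem setup.** We are given a rooted tree $\mathcal T$ with $n$ leaves, whose internal nodes are labeled max or min. The root is a max node with at least two children, called *arms*. Leaf $\ell$ has an unknown reward distribution $\nu_\ell$ on a known finite set $\mathcal R\subset[0,1]$, with mean $p_\ell$ and variance $\sigma_\ell^2$. The value $V_v$ of a node is $p_v$ at a leaf, and otherwise the maximum or minimum of its children's values.

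Let $V$ be the value of the root, and let $\Delta>0$ be the difference between the two largest arm values. The goal is to output the best arm with probability at least $1-\delta$. Rewards are accessed through a unitary
$$
\mathcal O:\ |\ell\rangle|0\rangle|0\rangle\mapsto|\ell\rangle\sum_{r\in\mathcal R}\sqrt{\nu_\ell(r)}\,|r\rangle|\mathrm{junk}_{\ell,r}\rangle, \tag{1}
$$
where the junk states are arbitrary. A query is one possibly controlled use of $\mathcal O$ or $\mathcal O^\dagger$. Define
$$
\Delta_\ell:=\max\{\Delta,|p_\ell-V|\},\qquad
H_0:=\sum_\ell\frac1{\Delta_\ell^2},\qquad
H:=\sum_\ell\frac{\sigma_\ell^2+\Delta_\ell}{\Delta_\ell^2}\le\frac54H_0 .
$$
The setting of Wang et al. is depth one with $\mathcal R=\{0,1\}$. There, $H_0$ is within a factor of two of their parameter $\sum_{i\ge2}\Delta_i^{-2}$.

**Contributions.** Our main result is the following.

**Theorem 1.** *For every tree $\mathcal T$ and $\delta\in(0,1)$, there is a quantum algorithm that, with probability at least $1-\delta$, outputs the best arm after at most*
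$$
\sqrt H\cdot\operatorname{polylog}(2n/\Delta)\cdot\log(2/\delta)
$$
*queries. The polylogarithmic factor does not depend on the shape or depth of $\mathcal T$, and no means, variances or gaps are known to the algorithm. The bound is optimal up to logarithmic factors for every tree and every profile of gaps and variances, in the sense of Theorem 3.*

Theorem 1 contains the upper bound of Wang et al., and can be polynomially smaller in their own setting. For Bernoulli arms with $p_1=2\Delta$ and $p_2=\dots=p_n=\Delta$, it gives $\tilde O(\sqrt{n/\Delta})$ in place of $\tilde O(\sqrt n/\Delta)$. This is consistent with their lower bound, which keeps the biases away from $0$ and $1$.

The harder part is removing all dependence on depth. We give each subtree a *budget*, which is the sum of the squared costs of its leaves. We then use the usual weights for formula evaluation, computed from the true but unknown budgets. This violates the adversary constraints, since two oracles that must be distinguished disagree about the weights. However, the violation is a combination of differences between their budgets, and these differences can be witnessed directly at the leaves. The repair involves no recursion, so its cost adds over the levels instead of multiplying. Treating a whole heavy path in one step leaves only $\log n$ levels.

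Our results concern queries. We do not bound the number of other gates.

**Related work.** Classically, Huang et al. (2017) identify the best arm of a minimax tree with $\tilde O(H_0)$ samples. For ordinary bandits, Lu, Tao and Zhang (2021) obtain the variance-dependent bound $\tilde O(H)$. Theorem 1 is a quadratic speedup over both bounds. Quantum mean estimation with variance-dependent cost is due to Montanaro (2015) and Kothari and O'Donnell (2023). Wang et al. remark that their algorithm extends to rewards with a promised variance bound.

Huang et al. and Kaufmann and Koolen (2017) also study larger *path gaps* $d_\ell$, which account for the values of a leaf's ancestors. Hu, Hu and Zhou (2026) give a quantum algorithm that queries one leaf at a time and uses $\tilde O(\sum_\ell1/d_\ell)$ queries. That bound is at least linear in $n$, and is in general incomparable with ours. We do not treat path gaps.

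For exact inputs, formulas and minimax trees admit square-root speedups (Ambainis et al. 2010; Reichardt 2011; Cleve, Gavinsky and Yonge-Mallo 2008). If the inputs of a formula have *known* costs $t_\ell$, then $O(\sqrt{\sum t_\ell^2})$ queries suffice; see Childs et al. (2022) and Cornelissen (2025). For *unknown* costs, this bound holds for search up to logarithms (Ambainis 2010; Ambainis, Kokainis and Vihrovs 2023; Jeffery, Mamindlapally and Nguetsa Tankeu 2026).

The closest technique to ours is that of Ambainis and Kokainis (2017). They estimate subtree sizes to evaluate a formula of unknown structure, size $T$ and depth $T^{o(1)}$ with $T^{1/2+o(1)}$ queries. The idea of composing adversary solutions without loss while paying additively for auxiliary work appears in Childs et al. (2022).

## 2 Preliminaries

**Definitions and notation.** Logarithms have base 2. Let $X,Y$ be sets of oracles on the same finite-dimensional space. A *kernel* is a function on $X\times Y$. For a function $f$ of the oracle, we write $f$ for $f(x)$ and $f'$ for $f(y)$.

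We write $\gamma_2(N)\le c$ if $N(x,y)=\langle\alpha_x,\beta_y\rangle$ for Hilbert space vectors of squared norm at most $c$. The norm $\gamma_2$ is subadditive, and is submultiplicative under pointwise products.

**Witnesses.** The reflection $R_x:=\begin{pmatrix}0&\mathcal O_x\\ \mathcal O_x^\dagger&0\end{pmatrix}$ costs two queries. For nonnegative functions $U$ on $X$ and $W$ on $Y$, write $K\preceq(U,W)$ if there are vectors $u_x,w_y$ with
$$
K(x,y)=\big\langle u_x,\big((R_x-R_y)\otimes \mathrm{Id}\big)w_y\big\rangle,\qquad \|u_x\|^2\le U(x),\quad\|w_y\|^2\le W(y).
$$
The identity acts on an arbitrary auxiliary Hilbert space. We call the vectors a *witness* of *cost* $(U,W)$, and write $c(U,W)$ for $(cU,cW)$. This is the relative $\gamma_2$ formalism of Belovs (2015), with the input-dependent costs of Belovs and Yolcu (2023).

Direct sums and tensor products give three rules.

1. When kernels are added, their costs add.
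2. If $K\preceq(U,W)$, then $f(x)g(y)K\preceq(f^2U,g^2W)$ for real $f,g$.
3. If $K\preceq(U,W)$ and $\gamma_2(N)\le c$, then $NK\preceq c(U,W)$.

The next two lemmas are standard, and are proved in Appendix A for completeness. The first follows Reichardt (2011), Lee et al. (2011) and Belovs (2015).

**Lemma 1 (From witnesses to algorithms).** *If $1\preceq(U,W)$ on $X\times Y$ for constants $U,W>0$, then $X$ and $Y$ can be distinguished with error $\delta$ using $O((1+\sqrt{UW})\log(2/\delta))$ queries.*

**Lemma 2 (Multipliers).** *Let $f>0$ on $X$ and $g>0$ on $Y$.*

- *(a) $\gamma_2\big(2\sqrt{fg}/(f+g)\big)\le1$.*
- *(b) If the range of $f$ is covered by $k$ intervals $[F,2F)$, then $\gamma_2(f/(f+g))\le2k$. The same holds with $f$ and $g$ exchanged.*
- *(c) The kernel $\mathbb 1[j<i]$ on $[m]\times[m]$ has $\gamma_2$ norm $O(\log 2m)$.*

## 3 Fast Quantum Algorithm for Best-Arm Identification in Trees

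The construction has two steps. We first build a subroutine $\mathsf{Test}$ that compares the value of a tree with two thresholds. We then use it to locate $V$ and to read off the label of the best arm.

### 3.1 Budgets and $\mathsf{Test}$

Fix thresholds $0\le l_2<l_1\le1$. Put $\rho:=l_1-l_2$ and $L:=\log(2n/\rho)\ge2$. A node $v$ is *high* if $V_v\ge l_1$ and *low* if $V_v\le l_2$. All constants, including the exponent in $L^{O(1)}$, are absolute. The lemmas of this subsection are proved in Appendix B.

**Lemma 3 (Signals).** *For each leaf $\ell$ and $l\in[0,1]$, there is a function $z_{\ell,l}$ of the oracle, with values in $[-1,1]$, such that:*

1. *$z_{\ell,l}$ has the same sign as $a:=p_\ell-l$;*
2. *$z_{\ell,l}-z'_{\ell,l}\preceq(1,1)$ on all pairs of oracles;*
3. *if $|a|\ge\rho/2$, then $z_{\ell,l}^{-2}=O\big(L^2(\sigma_\ell^2+|a|)/a^2\big)$.*

Define the *budgets* of leaves and nodes by
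$$
h_\ell:=\frac1{z_{\ell,l_1}^2+z_{\ell,l_2}^2},\qquad S_v:=\sum_{\ell\text{ below }v}h_\ell .
$$
These are functions of the oracle, and the algorithm does not know their values. With $g_\ell:=\max_k|p_\ell-l_k|\ge\rho/2$, Lemma 3 gives
$$
\tfrac12\le h_\ell=O\!\left(L^2\,\frac{\sigma_\ell^2+g_\ell}{g_\ell^2}\right),\qquad \tfrac12\le S_v\le2^{O(L)}. \tag{2}
$$

**Lemma 4 (Budget differences).** *Let $S=S_v$. Partition the leaves below $v$ into blocks with total budgets $S_1,\dots,S_m$, and put $D_k:=(S_k-S_k')/(S+S')$.*

1. *If $\gamma_2(M_k)\le M$ for every $k$, then $\sum_kM_kD_k$ has a witness of cost $O(ML)(1,S')$ and a witness of cost $O(ML)(S,1)$.*
2. *For $B\ge1$, we have $1\preceq8(B,1)$ on $\{S\le B\}\times\{S\ge2B\}$.*

Call $v$ *$C$-solvable* if, on $\{v\text{ high}\}\times\{v\text{ low}\}$,
$$
1\preceq C(1,S_v')\qquad\text{and}\qquad1\preceq C(S_v,1). \tag{3}
$$
The first form passes through a max node without loss. Indeed, $x$ uses the witness vector of one high child, and $y$ uses the vectors of all children. In the same way, the second form passes through a min node. Switching between the forms has only an additive price.

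**Lemma 5 (Leaves and switching).** *Every leaf is $O(L)$-solvable. If either relation in (3) holds, then $v$ is $(C+O(L))$-solvable.*

It follows that a tree of depth $d\ge1$ is $O(dL)$-solvable. The next lemma removes the dependence on $d$.

**Lemma 6 (Paths).** *Suppose the leaves below $c_1,\dots,c_m$ partition those below $v$, and*
$$
V_v=V_{c_1}\circ_1\big(V_{c_2}\circ_2(\cdots\circ_{m-1}V_{c_m})\big),\qquad\circ_i\in\{\max,\min\}.
$$
*If every $c_i$ is $C$-solvable, then $v$ is $\big((1+1/L)C+L^{O(1)}\big)$-solvable.*

**Lemma 7 (Arbitrary trees).** *The root of any tree with at most $n$ leaves is $L^{O(1)}$-solvable.*

Let $\mathcal F$ be the tree formed by the root and a nonempty subset of the arms, and let $S$ be its budget.

> **Algorithm 1: $\mathsf{Test}(\mathcal F,l_2,l_1,\delta)$**
>
> 1. For $B=1,2,4,\dots$, distinguish $S\le B$ from $S\ge2B$. Leave the loop when the answer is "$S\le B$".
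> 2. Distinguish $\{\mathcal F\text{ high},\,S\le2B\}$ from $\{\mathcal F\text{ low},\,S\le2B\}$, and return "high" or "low".
>
> Each call uses Lemma 1 with error $\delta/(cL)$, for a sufficiently large constant $c$.

**Lemma 8 (Correctness and complexity of $\mathsf{Test}$).** *Suppose $\mathcal F$ is $C$-solvable, with $C\ge1$. With probability at least $1-\delta$, Algorithm 1*

1. *returns "high" if $\mathcal F$ is high and "low" if $\mathcal F$ is low, and*
2. *uses $O\big(CL\log(L/\delta)\sqrt{\sum_\ell(\sigma_\ell^2+g_\ell)/g_\ell^2}\big)$ queries, whatever the value of $\mathcal F$.*

### 3.2 Identifying the best arm

Label the arms $0,1,2,\dots$ in binary, using the fewest possible bits, say $\kappa$. Let $\mathcal T_{b,\beta}$ keep the arms whose $b$-th bit is $\beta$. Like Wang et al., we shrink an interval by gapped comparisons, following Lin and Tong (2020).

> **Algorithm 2: $\mathsf{BestArm}(\delta)$**
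>
> Set $a\leftarrow0$ and $w\leftarrow1$. For $j=1,2,\dots$, with $\delta_j:=\delta/(2j^2(2\kappa+1))$:
>
> 1. If $\mathsf{Test}(\mathcal T,a+w/3,a+2w/3,\delta_j)$ returns "high", set $a\leftarrow a+w/3$.
> 2. Set $w\leftarrow2w/3$. If $a<w$, go to the next round.
> 3. Run $\mathsf{Test}(\mathcal T_{b,\beta},a-w,a,\delta_j)$ for all $b\in[\kappa]$ and $\beta\in\{0,1\}$.
> 4. If for each $b$ exactly one $\beta$ gave "high", return the label with those bits.

**Theorem 2 (Correctness and complexity of $\mathsf{BestArm}$).** *Let $\mathcal T$ have depth $d$, and put $\Lambda:=\log(2n/\Delta)$. With probability at least $1-\delta$, Algorithm 2*

1. *outputs the best arm, and*
2. *uses $O\big(\sqrt H\cdot\min\{d,\Lambda^{O(1)}\}\cdot\Lambda^4\log(\Lambda/\delta)\big)$ queries.*

*Proof.* The failure probabilities sum to less than $\delta$, so assume every call satisfies Lemma 8. An answer "high" implies that the value exceeds $l_2$, and an answer "low" implies that it is below $l_1$. Hence $V\in[a,a+w]$ at the start of each round and after each Step 2.

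In Step 3, every tree containing the best arm has value $V\ge a$ and is declared high. Any output is therefore correct. Once $2w\le\Delta$, we have $a-w\ge V-\Delta\ge0$. Step 3 is then run, every tree without the best arm is declared low, and the algorithm stops.

Thus every round starts with $w>\Delta/2$, and there are $O(\Lambda^2)$ calls. Each call has $\rho\ge\Delta/6$, so $L=O(\Lambda)$. Its thresholds are within $2\rho$ of $V$. Since $g_\ell\ge\rho/2$,
$$
\Delta\le12g_\ell\qquad\text{and}\qquad|p_\ell-V|\le g_\ell+2\rho\le5g_\ell .
$$
So $g_\ell\ge\Delta_\ell/12$, and the sum in Lemma 8 is at most $144H$. By Lemmas 5 and 7 we may take $C=O(\min\{dL,L^{O(1)}\})$. ∎

This proves the upper bound in Theorem 1. Two corollaries are proved in Appendix C. The first covers the PAC setting and allows $\Delta=0$.

**Corollary 1.** *For $\epsilon\in(0,1)$, define $H_\epsilon$ as $H$ with $\max\{\Delta_\ell,\epsilon\}$ in place of $\Delta_\ell$. With probability at least $1-\delta$, an arm of value at least $V-\epsilon$ can be found using $\sqrt{H_\epsilon}\operatorname{polylog}(2n/\epsilon)\log(2/\delta)$ queries.*

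The second extends variable-time search with unknown times to all read-once AND-OR formulas.

**Corollary 2.** *Consider such a formula on $n\ge2$ bits determined by an oracle. Suppose that for each $\ell$ and $q$, a given $q$-query algorithm returns either bit $\ell$ or "unknown". Suppose it returns the bit with probability at least $1/2$ when $q\ge t_\ell$, where $t_\ell\in[1,T]$ is unknown. Then, with probability at least $2/3$, the formula can be evaluated using $\sqrt{\sum_\ell t_\ell^2}\,\operatorname{polylog}(2nT)$ queries.*

## 4 Quantum Lower Bound

**Theorem 3.** *Take any instance on any tree, with parameters $\Delta_\ell,\sigma_\ell,H$. There is a finite family of instances on the same tree, with rewards in $\{0,\frac12,1\}$, such that:*

1. *each member has a unique best arm, and its parameters satisfy $\tilde\Delta_\ell\ge\Delta_\ell/8$ and $\tilde\sigma_\ell^2\le\sigma_\ell^2+\Delta_\ell$ for every leaf, so that $\tilde H\le72H$;*
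2. *any algorithm that finds the best arm of each member within $T$ queries, with probability at least $2/3$, has $T=\Omega(\sqrt H)$.*

This is a worst-case statement for each profile. Particular instances with that profile may be easier.

To prove it, we fix one arm at value $1/2$ and place the remaining leaves just above or below $1/2$. Deciding whether the fixed arm is best then requires evaluating a read-once formula with weighted inputs. We apply a weighted form of the adversary argument of Barnum and Saks (2004). The details are in Appendix D.

## 5 Conclusions

The quadratic speedup for best-arm identification holds in minimax trees of every shape, and it adapts to unknown variances. Three questions remain open here.

- Can $\Delta_\ell$ be replaced by the path gaps of Kaufmann and Koolen, with the overhead still polylogarithmic?
- Can the algorithm be implemented with a number of gates comparable to its number of queries?
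- What is the smallest possible logarithmic overhead for general trees?

## Appendix A: Preliminaries on Witnesses

### Proof of Lemma 1

By Rule 2, assume the cost is $(1/16,\,16UW)$. Put $P_x:=\frac12(1+R_x)\otimes\mathrm{Id}$ and
$$
a_x:=2\big(P_xu_x\oplus-(1-P_x)u_x\big),\qquad b_y:=(1-P_y)w_y\oplus P_yw_y .
$$
Since $P_x-P_y=P_x(1-P_y)-(1-P_x)P_y$, we have $\langle a_x,b_y\rangle=1$. Also $\|a_x\|^2\le1/4$ and $\|b_y\|^2\le16UW$.

Adjoin a new unit vector $\xi$. For any oracle $o$, let $Q_o:=|\xi\rangle\langle\xi|\oplus P_o\oplus(1-P_o)$. Then $Q_xa_x=a_x$ and $Q_yb_y=0$. Let $\Pi$ project onto the closed span of $\{\xi+a_x:x\in X\}$. The unitary $G_o:=(2Q_o-1)(2\Pi-1)$ costs two queries.

Prepare a uniform superposition over $k\in\{0,\dots,N-1\}$, apply $G_o^k$ to $\xi$, and accept if the counter is still in the uniform state. The acceptance probability is $\|N^{-1}\sum_kG_o^k\xi\|^2$.

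For $x\in X$, the vector $\xi+a_x$ is fixed by $G_x$. The probability is therefore at least $\|\xi+a_x\|^{-2}\ge4/5$.

For $y\in Y$, we have $\Pi(\xi-b_y)=0$, which gives $(1-G_y)(\xi-b_y)=2\xi$. The sum telescopes, so the probability is at most $(1+16UW)/N^2$. Take $N=\lceil2\sqrt{1+16UW}\rceil$ and use a majority vote.

A finite-dimensional workspace suffices. Queries act trivially on the auxiliary space, and $2\Pi-1$ does not depend on the oracle. By induction, the first $N$ steps therefore use a finite-dimensional auxiliary subspace that is the same for all oracles. ∎

### Proof of Lemma 2

(a) Use the unit vectors $\tau\mapsto\sqrt{2f}e^{-f\tau}$ and $\tau\mapsto\sqrt{2g}e^{-g\tau}$ in $L^2(0,\infty)$.

(b) On the rows where $F\le f<2F$, apply (a) to $f-F/2$ and $g+F/2$. Both are at least $F/2$, so on these rows $\gamma_2(1/(f+g))\le1/F$. Multiply by $f$ and add over the $k$ classes of rows.

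(c) Split according to the most significant bit at which $i$ and $j$ differ. Each term is an equality test on the preceding bits, multiplied by a row indicator and a column indicator. Each has norm at most 1. ∎

## Appendix B: Proof Details of the Quantum Upper Bound

### Proof of Lemma 3

Let $e=|\ell\rangle|0\rangle|0\rangle$ and $\psi=\mathcal Oe$. For $f:\mathcal R\to\mathbb R$, let $F$ multiply the reward state $|r\rangle$ by $f(r)$. With $\mathbb E$ denoting expectation under $\nu_\ell$,
$$
\mathbb Ef-\mathbb E'f=\langle F\psi,(\mathcal O-\mathcal O')e\rangle+\langle e,(\mathcal O-\mathcal O')^\dagger F\psi'\rangle .
$$
Both operators on the right are blocks of $R-R'$. The two terms therefore have costs $(\mathbb Ef^2,1)$ and $(1,\mathbb E'f^2)$. Rescaling them separately gives, for any $s>0$,
$$
(\mathbb Ef-\mathbb E'f)/s\preceq\big(1+\mathbb Ef^2/s^2,\ 1+\mathbb E'f^2/s^2\big).
$$

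Put $b:=\mathbb E(r-l)^2=\sigma_\ell^2+a^2$, $A:=a/s^2$ and $B:=b/s^2$. Take $f=r-l$ and $f=(r-l)^2$, and use $(r-l)^4\le(r-l)^2$. This shows that both $s(A-A')$ and $s(B-B')$ have cost $(1+B,1+B')$.

Define $\chi:=(1+B+A^2)^{-1}$ and $\zeta_s:=s\chi^2A$. We have
$$
\begin{aligned}
\zeta_s-\zeta_s'&=s\chi\chi'(A-A')+s(\chi-\chi')(\chi A+\chi'A'),\\
\chi-\chi'&=-\chi\chi'\big[(B-B')+(A+A')(A-A')\big].
\end{aligned}
$$
Substitution gives seven terms. Each is $\pm s(A-A')$ or $\pm s(B-B')$ times a product $\phi_1(x)\phi_2(y)$, where $\phi_i\in\{\chi,\chi A,\chi^2A,\chi^2A^2\}$. All four functions satisfy $\phi_i^2\le\chi\le1/(1+B)$. Hence $\zeta_s-\zeta_s'\preceq(7,7)$.

Let $z_{\ell,l}$ be one seventh of the average of $\zeta_s$ over $s=1,\frac12,\dots,2^{-\lceil L\rceil}$. Each $\zeta_s$ lies in $[-1,1]$ and has the sign of $a$. Claims 1 and 2 follow.

If $|a|\ge\rho/2$, one of these scales satisfies $\max\{b,|a|\}\le s^2\le4\max\{b,|a|\}$. At that scale $\chi\ge1/3$, so
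$$
|\zeta_s|\ge\frac{|a|}{9s}\ge\frac{|a|}{18\sqrt{\sigma_\ell^2+|a|}} .
$$
All terms of the average have the same sign, which proves Claim 3. ∎

### Proof of Lemma 4

Fix a leaf and write $z_k=z_{\ell,l_k}$. Then
$$
h-h'=-\sum_{k=1}^2(hz_k)\,h'\,(z_k-z_k')-\sum_{k=1}^2h\,(h'z_k')\,(z_k-z_k').
$$
Since $\sum_kh^2z_k^2=h$, the two sums have costs $(h,2h'^2)$ and $(2h^2,h')$. Multiply by the kernel $M_k$ of the leaf's block and add over the leaves. As $\sum_\ell h_\ell^2\le S^2$, we get
$$
\sum_kM_k(S_k-S_k')=K_1+K_2,\qquad K_1\preceq2M(S,S'^2),\quad K_2\preceq2M(S^2,S'). \tag{4}
$$
Now write
$$
\sum_kM_kD_k=\frac{\sqrt{SS'}}{S+S'}\cdot\frac{K_1}{\sqrt{SS'}}+\frac S{S+S'}\cdot\frac{K_2}S .
$$
Both $K_1/\sqrt{SS'}$ and $K_2/S$ have cost $2M(1,S')$. By Lemma 2 and (2), their multipliers have norm $O(L)$. This gives the first witness. For the second, use $K_1/S'$ and $K_2/\sqrt{SS'}$, which both have cost $2M(S,1)$.

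For Claim 2, take one block with $M_1=1$ and divide (4) by $S'$. The resulting terms have costs $2(B,1)$ and $2(B^2,1/B)$, and the latter rescales to $2(B,1)$. Thus $1-S/S'\preceq4(B,1)$. Multiply by $(1-S/S')^{-1}=\sum_{j\ge0}(S/S')^j$, whose norm is at most $\sum_j2^{-j}=2$. ∎

### Proof of Lemma 5

At a leaf, put $z=z_{\ell,l_1}+z_{\ell,l_2}$, so that $z-z'\preceq(2,2)$. Both signals are nonnegative when the leaf is high and nonpositive when it is low. Hence $h^{-1/2}\le z\le2$ and $h'^{-1/2}\le-z'\le2$. By Lemma 2(b),
$$
1=\frac{|z'|}{z+|z'|}\cdot\frac{z-z'}{|z'|}\preceq O(L)(1,h').
$$
The other relation is symmetric.

For switching, put $S=S_v$ and $D=(S-S')/(S+S')$. If $1\preceq C(1,S')$, then Rule 2 and Lemma 2(a) give
$$
1+D=\frac{2\sqrt{SS'}}{S+S'}\cdot\sqrt{\frac S{S'}}\cdot1\preceq C(S,1).
$$
Add $-D\preceq O(L)(S,1)$ from Lemma 4. The converse uses $1-D$ in the same way. ∎

### Proof of Lemma 6

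Let $\mathrm{Min}:=\{i<m:\circ_i=\min\}$ and $\mathrm{Max}:=[m]\setminus\mathrm{Min}$. Write $S=S_v$ and $S_i=S_{c_i}$. Let $D_k$ be as in Lemma 4, and put $D=\sum_kD_k$. Throughout, $v$ is high under $x$ and low under $y$.

**Exits.** Let $I=I(x)$ be the first $i\in\mathrm{Max}$ with $c_i$ high. Reading the expression for $V_v$ from the outside shows that $I$ exists, and that $c_j$ is high for every $j\in\mathrm{Min}$ with $j<I$.

Let $J=J(y)$ be the first $j\in\mathrm{Min}$ with $c_j$ low, or $m+1$ if there is none. Then $c_i$ is low for every $i\in\mathrm{Max}$ with $i<J$. Note that $I\ne J$.

**Weights.** Put $\eta:=1/L$ and $q_i:=S_i/S$. For $i\in[m+1]$, define
$$
t_i:=\eta+\sum_{j\ge i}q_j,\qquad
\lambda_i:=\prod_{j<i,\ j\in\mathrm{Min}}\frac{t_{j+1}}{t_j},\qquad
\mu_i:=\prod_{j<i,\ j\in\mathrm{Max}}\frac{t_{j+1}}{t_j}.
$$
These sequences are nonincreasing, with $t_i\in[\eta,2]$ and $\lambda_i,\mu_i\in[\eta/2,1]$. From $\lambda_i\mu_i=t_i/(1+\eta)$ we get
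$$
\frac{q_j}{\mu_j}=(1+\eta)(\lambda_j-\lambda_{j+1})\ \ (j\in\mathrm{Min}),\qquad
\frac{q_i}{\lambda_i}=(1+\eta)(\mu_i-\mu_{i+1})\ \ (i\in\mathrm{Max}). \tag{5}
$$

**The main term.** For $i\in\mathrm{Max}$, use the witness of cost $C(1,S_i')$ on $\{I=i\}\times\{J>i\}$, with zero vectors elsewhere. Multiply it by $\sqrt{\lambda_i/\lambda_i'}$. Its cost becomes $C(\lambda_i,\ S'q_i'/\lambda_i')$.

For $j\in\mathrm{Min}$, use the witness of cost $C(S_j,1)$ on $\{I>j\}\times\{J=j\}$, again with zero vectors elsewhere. Multiply it by
$$
\sqrt{\frac{\mu_j'S'}{\mu_jS}}\cdot\frac{2\sqrt{SS'}}{S+S'}=\sqrt{\frac{\mu_j'}{\mu_j}}\,(1-D).
$$
By Lemma 2(a), its cost becomes $C(q_j/\mu_j,\ S'\mu_j')$.

The sum of these kernels is
$$
K=\mathbb 1[I<J]\sqrt{\lambda_I/\lambda_I'}+\mathbb 1[J<I]\sqrt{\mu_J'/\mu_J}\,(1-D).
$$
By (5), the costs telescope. The cost at $x$ is at most $C[\lambda_I+(1+\eta)(1-\lambda_I)]$, and the cost at $y$ is at most $CS'[\mu_J'+(1+\eta)(1-\mu_J')]$. Therefore
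$$
K\preceq(1+\eta)C\,(1,S'). \tag{6}
$$

It remains to write $1-K=\sum_kM_kD_k$ with $\gamma_2(M_k)\le L^{O(1)}$. Lemma 4 and (6) then give the first relation in (3), and Lemma 5 gives the second.

**Tame arrays.** An *array* is a function of $x$, $y$ and at most three indices from $[m+1]$. Assigning each index to the row or the column makes it a kernel. Let $\|N\|$ be the largest $\gamma_2$ norm over these assignments, and call $N$ *tame* if $\|N\|\le L^{O(1)}$. We use the following rules a bounded number of times, so all exponents are absolute.

- **(T1)** Sums and products of tame arrays are tame. The indicator $\mathbb 1[j\in\mathrm{Min}]$ has norm at most 1, and likewise for $\mathrm{Max}$. Comparisons of two indices have norm $O(L)$, by Lemma 2(c) and $m\le n$.
- **(T2)** We have $\|\sum_j\omega_j(x)N_j\|\le\|N\|\sup_x\sum_j|\omega_j(x)|$. To see this, assign $j$ to the row and combine the row vectors. The same holds with $y$ in place of $x$. In particular, we may replace an index by $I(x)$, by $J(y)$, or by a constant.
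- **(T3)** If $f_i$ depends on only one oracle and is monotone in $i$, then $\|f\|=O(L)\sup|f|$. This follows from (T2) and $f_i=f_1+\sum_j(f_{j+1}-f_j)\mathbb 1[j<i]$. So $t,\lambda,\mu$, their square roots and their reciprocals are tame, whether primed or not.
- **(T4)** The array $(\sqrt{\lambda_i}+\sqrt{\lambda_i'})^{-1}=\int_0^\infty e^{-\tau\sqrt{\lambda_i}}e^{-\tau\sqrt{\lambda_i'}}\,d\tau$ is tame. Indeed, (T3) factorizes the integrand, continuously in $\tau$, with norm $O(L^2)e^{-\tau\sqrt{2\eta}}$. The same holds for $\mu$.

**The remainder.** Telescoping the ratios $\lambda_j/\lambda_j'$ gives
$$
\frac{\lambda_i}{\lambda_i'}-1=\sum_{j<i,\ j\in\mathrm{Min}}\frac{\lambda_j}{\lambda_{j+1}'}\left(\frac{q_j'}{t_j'}-\frac{q_j}{t_j}\right),
$$
and
$$
\frac{q_j'}{t_j'}-\frac{q_j}{t_j}=-\frac{q_j-q_j'}{t_j'}+\frac{q_j}{t_jt_j'}\sum_{k\ge j}(q_k-q_k').
$$
Hence $\lambda_i/\lambda_i'-1=\sum_kA_{ik}(q_k-q_k')$, where
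$$
A_{ik}=-\mathbb 1[k<i,\ k\in\mathrm{Min}]\frac{\lambda_k}{\lambda_{k+1}'t_k'}+\sum_jq_j\,\mathbb 1[j<i,\ j\le k,\ j\in\mathrm{Min}]\frac{\lambda_j}{\lambda_{j+1}'t_jt_j'} .
$$
This array is tame by (T1)–(T3), because $\sum_jq_j=1$. By (T4),
$$
1-\sqrt{\frac{\lambda_i}{\lambda_i'}}=-\frac{\sqrt{\lambda_i'}}{\sqrt{\lambda_i}+\sqrt{\lambda_i'}}\left(\frac{\lambda_i}{\lambda_i'}-1\right)
$$
is also a combination of the differences $q_k-q_k'$ with a tame array of coefficients. The same holds for $1-\sqrt{\mu_i'/\mu_i}$, by exchanging $\mathrm{Min}$ with $\mathrm{Max}$ and $x$ with $y$.

Substitute $i=I$ in the first expression and $i=J$ in the second, and multiply by $\mathbb 1[I<J]$ and $\mathbb 1[J<I]$ respectively. We obtain
$$
1-K=\sum_kN_k(q_k-q_k')+ED,\qquad E:=\mathbb 1[J<I]\sqrt{\mu_J'/\mu_J},
$$
where $N$ and $E$ are tame.

Finally, $S_k=q_kS$ implies $q_k-q_k'=2D_k-(q_k+q_k')D$. Therefore
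$$
1-K=\sum_kM_kD_k,\qquad M_k:=2N_k+E-\sum_j(q_j+q_j')N_j ,
$$
and $M$ is tame by (T2). ∎

### Proof of Lemma 7

We use the heavy paths of Sleator and Tarjan (1983). We show that a node $v$ with fewer than $2^{r+1}$ leaves is $C_r$-solvable, where $C_0=O(L)$ and $C_r=(1+1/L)C_{r-1}+L^{O(1)}$. A node with one leaf is covered by Lemma 5.

Otherwise, descend from $v$ to a leaf, always entering a child with the most leaves. List the subtrees hanging from this path from top to bottom, each with the operation of its parent, and append the final leaf. This puts $V_v$ in the form of Lemma 6. Each listed subtree has at most half the leaves of $v$, so the induction hypothesis applies.

Since $r\le\log n\le L$, we have $C_r\le e\,(C_0+L\cdot L^{O(1)})=L^{O(1)}$. ∎

### Proof of Lemma 8

By Lemmas 1 and 4, iteration $B$ costs $O(\sqrt B\log(L/\delta))$ queries. If no call errs, the loop cannot end while $S\ge2B$, and it ends by the first $B\ge S$. So it ends with $S/2<B\le2S$, after $O(L)$ iterations. A union bound over these calls and the final one gives failure probability at most $\delta$.

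On the two sets in Step 2, relation (3) gives $1\preceq C(1,2B)$. That step therefore answers correctly using $O(C\sqrt B\log(L/\delta))$ queries. The costs of the loop form a geometric series, and (2) bounds $S$. ∎

## Appendix C: Proofs of the Corollaries

### Proof of Corollary 1

Run $\mathsf{BestArm}(\delta/2)$, but interrupt it after the first round that ends with $w\le\epsilon/(\kappa+1)$. Any output before the interruption is a best arm, by the proof of Theorem 2.

Otherwise, halve the set of arms at most $\kappa$ times. We maintain that after $i$ halvings, some remaining arm has value at least $a-iw$. If $a-(i+1)w<0$, then $V\le\epsilon$ and any arm may be returned. If not, test one half with thresholds $a-(i+1)w$ and $a-iw$ and error $\delta/(2\kappa)$. Keep that half on "high" and the other half on "low". This preserves the invariant, so the last arm has value at least $a-\kappa w\ge V-\epsilon$.

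Every call has $\rho=\Omega(\max\{\Delta,\epsilon/\kappa\})$ and thresholds within $O(\kappa\rho)$ of $V$. Hence $g_\ell=\Omega(\max\{\Delta_\ell,\epsilon\}/\kappa)$, and Lemma 8 gives the bound. ∎

### Proof of Corollary 2

Score the outputs true, false and "unknown" as $1,-1,0$. Let $e_q$ be the expected score of the $q$-query algorithm for bit $\ell$. It is a matrix element of a product of contractions, at most $2q$ of which are queries. Replacing these queries one at a time gives $e_q-e_q'\preceq(2q,2q)$.

Let $z_\ell$ be half the average of $e_q/q$ over $q=1,2,4,\dots,2^{\lceil\log T\rceil}$, and put $L=\log(2nT)$. Then $z_\ell-z_\ell'\preceq(1,1)$, the sign of $z_\ell$ gives the bit, and $\Omega(1/(Lt_\ell))\le|z_\ell|\le1$.

Use $z_\ell$ for both signals of leaf $\ell$, and read high and low as true and false. The proofs of Lemmas 4–8 use only the signs of the signals, the costs of their differences, and the bounds $|z_\ell|\le1$ and $S_v\le2^{O(L)}$. They therefore apply with $S=O(L^2\sum_\ell t_\ell^2)$. ∎

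## Appendix D: Proof Details of the Quantum Lower Bound

### Proof of Theorem 3

**Leaves.** Put $g_\ell:=\Delta_\ell/4$, $w_\ell:=\sigma_\ell^2+g_\ell\le1/2$ and $k_\ell:=w_\ell/g_\ell^2$. Then $\sum_\ell k_\ell\ge4H$.

Let $\nu_\ell^\pm$ give the rewards $1,0,\frac12$ probabilities $w_\ell\pm g_\ell$, $w_\ell\mp g_\ell$ and $1-2w_\ell$. Its mean is $\frac12\pm g_\ell$ and its variance is at most $w_\ell/2$. The two junk-free states are at distance
$$
\sqrt2\left(\sqrt{w_\ell+g_\ell}-\sqrt{w_\ell-g_\ell}\right)\le2/\sqrt{k_\ell}.
$$
Choose unitaries $U_\ell^\pm$ that prepare these states and differ by a rotation in their plane. Then $\|U_\ell^+-U_\ell^-\|\le2/\sqrt{k_\ell}$. Our oracles are direct sums over the leaves.

**The reference arm.** One of the two best arms of the given instance carries at most half of $\sum_\ell k_\ell$. Call it $c_0$. Its value is the mean of some leaf $\ell_0$ below it, so $\Delta_{\ell_0}=\Delta$.

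Give $\ell_0$ the constant reward $1/2$. Give each other leaf of $c_0$ the distribution $\nu_\ell^-$ if its lowest common ancestor with $\ell_0$ is a max node, and $\nu_\ell^+$ otherwise. The arm $c_0$ now has value $1/2$.

Let $\mathcal F$ be the tree without $c_0$. Let $G_v$ be the sum of $k_\ell$ below a node $v$ of $\mathcal F$, and let $G\ge2H$ be the total.

**Hard pairs.** For each node $v$ of $\mathcal F$, we define a random triple $(x,y,\ell)$. Here $x$ and $y$ assign signs to the leaves below $v$, and differ only at $\ell$. At a leaf, $x=+$ and $y=-$.

At an internal node, choose a child $c$ with probability $G_c/G_v$ and draw its triple. For every other child, draw an independent copy of its $y$ if $v$ is a max node, or of its $x$ if $v$ is a min node. Use this copy in both assignments. By induction, $V_v(x)>\frac12>V_v(y)$.

The family consists of all assignments that occur at the root. Under $x$, exactly one arm exceeds $1/2$. Under $y$, all arms other than $c_0$ are below $1/2$. So the best arms are unique and different.

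In both cases, $\tilde\Delta\ge\Delta/4$ and $|\tilde V-\frac12|\le\tilde\Delta$. For $\ell\ne\ell_0$ this gives $g_\ell=|\tilde p_\ell-\frac12|\le2\tilde\Delta_\ell$. For $\ell_0$ it gives $\tilde\Delta_{\ell_0}\ge\Delta_{\ell_0}/4$. Claim 1 follows.

Let $\alpha_\ell$ be the product of the ratios $G_c/G_v$ over the edges $(v,c)$ on the path to $\ell$ with $v$ a min node. Let $\beta_\ell$ be the same product for max nodes. Then $\alpha_\ell\beta_\ell=k_\ell/G$.

At a min node, the law of $x$ does not depend on the chosen child, so the choice is independent of $x$. At a max node, the choice is likewise independent of $y$. Induction gives
$$
\Pr[\ell\mid x]\le\alpha_\ell,\qquad\Pr[\ell\mid y]\le\beta_\ell. \tag{7}
$$

**Progress.** Stop the algorithm after $T$ queries and defer its measurements. Let $\phi_x$ be its current state on oracle $x$, and let $P_\ell$ project the index register onto $|\ell\rangle$. One query changes $\mathbb E\langle\phi_x,\phi_y\rangle$ by at most
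$$
\mathbb E\left[\frac2{\sqrt{k_\ell}}\|P_\ell\phi_x\|\,\|P_\ell\phi_y\|\right]
\le\frac2{\sqrt G}\sqrt{\mathbb E\frac{\|P_\ell\phi_x\|^2}{\alpha_\ell}}\sqrt{\mathbb E\frac{\|P_\ell\phi_y\|^2}{\beta_\ell}}
\le\frac2{\sqrt G},
$$
by the Cauchy–Schwarz inequality and (7).

The expectation starts at 1. At the end, each pair is distinguished with error at most $1/3$, so its modulus is at most $2\sqrt2/3$. Hence
$$
T\ge\left(1-\tfrac{2\sqrt2}3\right)\frac{\sqrt G}2=\Omega(\sqrt H).\qquad∎
$$
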